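# The Price of Constraint Aggregation in Black-Box Flexibility Analysis: Exact Query Exponents and the Benefit of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constraints of a flexibility test are often merged into one number, either their maximum or its Kreisselmeier–Steinhauser (KS) approximation. We ask how many simulations the best algorithm needs when it sees only this number. For squared exponential kernels and Gaussian noise on the constraints, we determine the exact exponent as a function of the noise level and the KS parameter. Let there be $q$ constraints, $d_1$ uncertain parameters, and a margin $\eta$. At a fixed noise level, aggregation raises the cost from $\eta^{-2}$ to $\eta^{-2q}$, up to factors $\eta^{o(1)}$. Noise-free maxima cost $\eta^{-d_1/2}$. A suitable small amount of noise is polynomially better than none and gives the optimal cost $\eta^{-2qd_1/(4q+d_1)}$. The number of recourse variables does not affect these exponents. For Matérn-$\nu$ kernels without recourse we also find the exact exponent, and noise improves it if and only if $\nu>2$.

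*Key words:* Flexibility analysis, Constraint aggregation, Black-box optimization, Minimax query complexity

## 1. Introduction

A design is flexible if every value of the uncertain parameters admits a control action that satisfies all constraints [1]. A standard simplification replaces the constraints by their KS aggregate [2], and this device has been carried over to black-box models [3]. Kudva, Tang, and Paulson [4] argue against it on two grounds: the aggregate is hard to fit with a Gaussian process, and it discards information. Their BoFlex algorithm models the individual constraints and converges much faster in their ablation study.

That comparison does not show whether the loss lies in the surrogate or in the data. In the first case a better algorithm would remove it. In the second, any simulator that reports only a worst-case constraint value has an unavoidable cost. We determine this cost.

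The closest earlier result concerns a single input point. For the maximum of $q$ independent Gaussians with bounded means and variance $\sigma^2$, the authors of [5] show that $n$ samples determine the means at the minimax rate $\sigma n^{-1/(2q)}$ when the noise is moderate. They also show that consistent recovery fails when $\sigma^2\ll1/\ln n$. The pointwise exponent $2q$, and the observation that noise can expose hidden components, are therefore known. Related work studies maxima of noisy linear functions under a passive Gaussian design and separation assumptions [6, 7]. In kernel optimization, the classical lower bounds concern one smooth function [8, 9], and the practical value of observing the inner functions of a composition is shown in [10].

We treat adaptive queries, nonlinear constraints without separation, recourse, and finite KS parameters. The best noise level turns out to be polynomially small, far inside the range where the constraint values at a point cannot all be recovered. There, an algorithm faces two costs: searching for hidden constraints and resolving nearly tied ones. Our main step is to show that these costs add rather than multiply. We also find a further factor in the resolution cost when the KS smoothing exceeds the noise.

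Section 2 states the problem, and Section 3 collects standard tools. Section 4 gives the algorithm and the main theorem, which Section 5 extends to Matérn kernels. Sections 6 and 7 contain examples and conclusions. All proofs are in Section 8.

## 2. Problem Formulation

Let $\Theta=[0,1]^{d_1}$, $\mathcal Z=[0,1]^{d_2}$, $\mathcal X=\Theta\times\mathcal Z$, and $d=d_1+d_2$, where $d_1\ge1$ and $d_2\ge0$. For $f=(f_1,\dots,f_q)$ with $q\ge2$, write

$$\phi_f(x)=\max_j f_j(x),\qquad \chi(f)=\max_{\theta\in\Theta}\min_{z\in\mathcal Z}\phi_f(\theta,z).$$

The system is flexible if $\chi(f)\le0$. Define $\mathrm{KS}_\rho(v)=\rho^{-1}\ln\sum_je^{\rho v_j}$ and $\mathrm{KS}_\infty(v)=\max v$. One simulation at $x$ returns only

$$Y=\mathrm{KS}_\rho\big(f(x)+\sigma\varepsilon\big),\qquad \varepsilon\sim\mathcal N(0,I_q),\tag{1}$$

with fresh noise each time.

**Assumption 1.** The function $f$ lies in $\mathcal F=\{f:\|f_j\|_{\mathcal H}\le B\text{ for all }j\}$, and $|\chi(f)|\ge\eta$. Here $\mathcal H$ is the reproducing kernel Hilbert space of a squared exponential or Matérn kernel with unit variance.

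Let $N$ be the least number of simulations with which an adaptive randomized algorithm finds the sign of $\chi(f)$ with probability at least $3/4$, for every such $f$. The algorithm knows the kernel and $q,B,\eta,\sigma,\rho$. We study $\eta\to0$.

**Assumption 2.** We have $\sigma\asymp\eta^a$ and $1/\rho\asymp\eta^b$, where $\eta^\infty=0$. Either $a\in[0,\infty)$ and $b\in[0,\infty]$, or $a=b=\infty$. The borderline case $b=1<a$ is excluded.

Thus $a=0$ means fixed noise, and $a=b=\infty$ means the exact maximum. Put

$$w=\max\{\sigma,1/\rho\},\qquad m=\min\{a,b\}.$$

Roughly, a constraint influences (1) only if it is within a few multiples of $w$ of the largest one. Constants $c,C>0$ may depend on all fixed parameters, but not on $\eta$ or $f$.

## 3. Background

### 3.1. Kernel spaces

The squared exponential space with lengthscale $l$ has the orthonormal basis

$$e^{-|x|^2/(2l^2)}\,x^I\big/\big(l^{|I|}\sqrt{I!}\big),\tag{2}$$

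indexed by multi-indices $I$ [11]. Its balls are bounded in every Hölder space $C^\beta(\mathcal X)$. The Matérn-$\nu$ space is the Sobolev space $H^{\nu+d/2}(\mathcal X)$ with an equivalent norm (see [8]), so its balls are bounded in $C^\beta$ for all $\beta<\nu$.

We fix an admissible non-integer $\beta$. On a cube of side $h$, each function in such a ball is within $Ch^\beta$ of a polynomial of degree below $\beta$ with bounded coefficients. It is also within $Ch^{\min\{\beta,2\}}$ of an affine function.

### 3.2. Two identities

Let $G,G_1,\dots,G_q$ be independent standard Gumbel variables. Comparing distribution functions given $\varepsilon$ yields the classical identity

$$\mathrm{KS}_\rho(v+\sigma\varepsilon)+G/\rho\ \overset{d}{=}\ \max_j\,(v_j+\sigma\varepsilon_j+G_j/\rho).\tag{3}$$

The $k$th cumulant of the lognormal variable $e^{s\varepsilon_1}$ is

$$c_k(s)=e^{ks^2/2}\sum_{\mathcal G}(e^{s^2}-1)^{\#\text{edges}(\mathcal G)},\tag{4}$$

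where the sum is over connected graphs on $k$ labeled vertices [12]. In particular, $c_k(s)\asymp s^{2k-2}$ for bounded $s>0$.

## 4. Flexibility Testing from Aggregated Observations

### 4.1. Coarse and Fine Queries

We use two summaries of a vector $v$. The first is the mean $M(v)=\mathbb E\,\mathrm{KS}_\rho(v+\sigma\varepsilon)$, defined for vectors of length at most $q$.

**Lemma 1.** *There are constants $C_0\ge1\ge c_0>0$, depending only on $q$, such that:*

1. *$M$ is symmetric, does not decrease when an entry is raised or appended, and satisfies $M(v+t\mathbf 1)=M(v)+t$.*
2. *$\max v\le M(v)\le\max v+C_0w$.*
3. *For $K>0$, deleting all entries below $\max v-Kw$ lowers $M$ by at most $C_0w/K$.*
4. *Appending a copy of $\max v$ raises $M$ by at least $c_0w$.*

Set $u=c_0w/20$ and $K=20C_0/c_0$. The second summary, $S(v)$, is the decreasing rearrangement of the numbers $\max\{v_j,\ \max v-2Kw\}$. It lists the visible constraint values without their labels.

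**Lemma 2.** *Let $\sigma>0$, $\xi>0$, $0<\tau\le w$, and $0<\delta<1/2$. Uniformly over $v\in\mathbb R^q$, one can estimate every entry of $S(v)$ within $\tau$, with probability at least $1-\delta$, from*

$$C\,(w/\tau)^{2q+\xi}\,(w/\sigma)^{2q-4}\ln(1/\delta)$$

*independent copies of $\mathrm{KS}_\rho(v+\sigma\varepsilon)$.*

A *coarse query* at $x$ estimates $M(f(x))$ within $u$. Since $\mathrm{KS}_\rho$ is 1-Lipschitz, Gaussian concentration shows that $C\ln(1/\delta)$ simulations suffice. A *fine query* estimates $S(f(x))$ within $\tau=c\eta$, where $c$ is fixed in Section 8.4.

### 4.2. The Algorithm

Suppose $m\le1$; a simpler variant for $m>1$ is given in Section 8.5. After decreasing $\eta$ by a constant factor, we may assume $\eta\le u$. Two lemmas specify where to query.

**Lemma 3.** *Let $g\in\mathcal F$ satisfy $\chi(g)\le-\eta$, and let $0<h\le1$. There is a set $\Gamma\subset\{\phi_g\le-\eta/2\}$ that projects onto $\Theta$ and meets at most $C\eta^{-d/\beta}h^{-d_1}$ cubes of a grid of side $h$.*

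**Lemma 4.** *Fix $\gamma\in(0,1)$ and $C_1>0$. A convex polytope $P$ with boundedly many vertices can be split into $C\ln^C(1/\eta)$ cells with the following property. If $x,x'$ share a cell and $L$ is affine with $0\le L\le C_1$ on $P$, then $L(x')\le(1+\gamma)L(x)+\eta$.*

We use Lemma 4 with the constants $\gamma=u/((2C_0+K+4)w)$ and $C_1\ge B+(C_0+3)w$. Divide $\mathcal X$ into closed cubes of side $h\asymp w^{1/\min\{\beta,2\}}$, so small that on each cube every component $g_j$ of every $g\in\mathcal F$ is within $u$ of an affine function $\bar g_j$. Let $\mathcal V$ be the set of $g\in\mathcal F$ that match all answers so far within their tolerances.

**Algorithm 1.**

1. If no $g\in\mathcal V$ has $\chi(g)\le-\eta$, declare *not flexible* and stop. Otherwise choose such a $g$, and choose $\Gamma$ by Lemma 3.
2. For each cube $Q$ meeting $\Gamma$, form $P_Q=\{x\in Q:\bar g_j(x)\le u\text{ for all }j\}$. Make coarse queries at its vertices and at one point of each of its cells.
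3. If some vertex answer exceeds $(C_0+1)w$, make a fine query at that vertex and return to Step 1.
4. While some $g'\in\mathcal V$ and $x\in\Gamma$ satisfy $\phi_{g'}(x)>0$, make a fine query at $x$. If the first entry of the answer exceeds $-\eta/4$, return to Step 1.
5. Declare *flexible* and stop.

We call each pass starting at Step 1 a *round*.

### 4.3. Theoretical Results

The first result shows that the number of fine queries does not depend on how many cubes must be searched.

**Theorem 1.** *If all answers are within tolerance, Algorithm 1 gives the correct result after at most $R=C\eta^{-d/\beta}\ln^C(1/\eta)$ fine queries. It uses at most $R+1$ rounds, each with at most*

$$C\ln^C(1/\eta)\,\min\{h^{-d},\ \eta^{-d/\beta}h^{-d_1}\}$$

*coarse queries.*

Define the search exponent and the resolution exponent by

$$\kappa_1=\frac{d_1}{2}\min\{m,1\},\qquad 
\kappa_2=\begin{cases}2q(1-m)+(2q-4)(a-m),&m\le1,\\0,&m>1.\end{cases}$$

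**Theorem 2.** *Under Assumptions 1 and 2, for the squared exponential kernel,*

$$N=\eta^{-\max\{\kappa_1,\kappa_2\}+o(1)}.$$

*In particular, for $m\le1$,*

$$N=\eta^{o(1)}\Big[\,w^{-d_1/2}+(w/\eta)^{2q}(w/\sigma)^{2q-4}\Big].\tag{5}$$

The first term in (5) is the cost of finding a constraint that is visible only within distance $\sqrt w$ of an unknown parameter value. The second is the cost of resolving $q$ nearly tied constraints. Balancing them gives the following.

**Corollary 1.** *The exponent is $2q$ at fixed noise, for every $b$, and it is $d_1/2$ for exact maxima. Its minimum over all admissible $(a,b)$ is*

$$\frac{2qd_1}{4q+d_1}<\min\Big\{2q,\frac{d_1}2\Big\},$$

*attained at $a=4q/(4q+d_1)$ and any $b\ge a$.*

## 5. Extending the Results to Matérn Kernels

With finite smoothness, a near-tie can itself be confined to a small region.

**Theorem 3.** *Under Assumptions 1 and 2, for the Matérn-$\nu$ kernel with any $\nu>0$,*

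$$\eta^{-\max\{\kappa_1,\kappa_2\}+o(1)}\le N\le\eta^{-\max\{\kappa_1+2d/\nu,\ \kappa_2+d/\nu\}-o(1)}.$$

*If $d_2=0$, then $N=\eta^{-\max\{\kappa_1,\ \kappa_2+d/\nu\}+o(1)}$.*

Without recourse, exact maxima therefore have exponent $\max\{d/2,d/\nu\}$. Some positive noise level has a smaller exponent if and only if $\nu>2$.

## 6. Illustrative Cases

The table evaluates the squared exponential exponents at the sizes of the two heat exchanger networks in [4]. These are worst-case values for problems of those sizes, not measurements on the networks.

| Observation | Exponent | $d_1=1,\ q=4$ | $d_1=4,\ q=5$ |
|---|---|---|---|
| Individual constraints, fixed noise (upper bound of [4]) | $2$ | $2$ | $2$ |
| Aggregate, fixed noise | $2q$ | $8$ | $10$ |
| Exact maximum | $d_1/2$ | $1/2$ | $2$ |
| Aggregate, best noise level | $2qd_1/(4q+d_1)$ | $8/17$ | $5/3$ |

## 7. Conclusions

Aggregation causes a polynomial worst-case loss that no surrogate model can remove. At fixed noise, tuning the KS parameter does not reduce the exponent either. If only an aggregate can be reported, a little noise before aggregation is better than none.

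These results count simulations. Algorithm 1 has large constants and is not proposed as a practical solver, and the analysis uses independent Gaussian noise of known variance. The exact Matérn exponent with recourse remains open for aggregated observations.

## 8. Proofs

### 8.1. Proof of Lemma 1

By (3), $M(v)=\mathbb E\max_j(v_j+\omega_j)$, where the variables $\omega_j=\sigma\varepsilon_j+(G_j-\mathbb EG)/\rho$ are independent and centered, with variance at most $3w^2$. This gives parts 1 and 2.

The loss in part 3 is at most $q\,\mathbb E(\omega_2-\omega_1-Kw)_+\le 6qw/(4K)$, because $(t-y)_+\le t^2/(4y)$ for $y>0$.

The gain in part 4 is at least $\mathbb E(\omega_0-\max_{1\le j\le q}\omega_j)_+$, where $\omega_0$ is another independent copy. Divided by $w$, this is a positive continuous function of $(\sigma/w,1/(\rho w))$. That pair ranges over a compact set. ∎

### 8.2. Proof of Lemma 2

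Put $s=\rho\sigma$. The constant $s_0\ge1$ is chosen in the first case.

**Case $s\ge s_0$.** Rescale so that $\sigma=w=1$, and add an independent $G/\rho$ to each observation. By (3), the resulting distribution function is

$$F_v(y)=\prod_j\Psi(y-v_j),\qquad \Psi(y)=\mathbb E\,\Phi(y-G/\rho),$$

where $\Phi$ is the normal distribution function. By the Dvoretzky–Kiefer–Wolfowitz inequality, $Ct^{-2}\ln(1/\delta)$ samples give, with probability at least $1-\delta$, a vector $v'$ with $\sup_{\mathbb R}|F_v-F_{v'}|\le t$.

We have $\Psi(y-\max v)^q\le F_v(y)\le\Psi(y-\max v)$, and the laws $\Psi$ with $\rho\ge1$ are tight. For small $t$, it follows that $|\max v-\max v'|\le C_2$, where $C_2$ depends only on $q$.

We now compare complex zeros. With $\varphi=\Phi'$,

$$\Phi(x+iy)=e^{y^2/2}\int_{-\infty}^x\varphi(r)e^{-iry}\,dr.\tag{6}$$

Hence $|\Phi|,|\Psi|\le e^{y^2/2}$, and $\Phi\to1$ as $x\to\infty$, uniformly for bounded $y$. Since $\Phi$ is not the exponential of a quadratic, Hadamard's theorem gives a zero $\zeta$. We may take $\operatorname{Im}\zeta>0$, and the zero is simple because $\varphi$ never vanishes.

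No other zero has the same imaginary part. Indeed, integrate $iy\,\varphi(r)e^{-iry}$ by parts over an interval on which $\varphi$ is strictly monotone, with $y\ne0$. The boundary term has modulus at least $\int|\varphi'|$, while the remaining integral has strictly smaller modulus. So the integral is nonzero. For fixed $y$, (6) therefore has no zero with $x\le0$ and at most one with $x>0$.

Consequently, for some $0<r_0<\min\{1,\operatorname{Im}\zeta\}$, the point $\zeta$ is the only zero of $\Phi$ in

$$\Sigma=\{z:\operatorname{Re}(z-\zeta)\ge-C_2-2K-q-1,\ \ |\operatorname{Im}(z-\zeta)|\le r_0\}.$$

As $\rho\to\infty$, $\Psi$ and $\Psi'$ converge to $\Phi$ and $\Phi'$ uniformly on horizontal strips. For $s_0$ large, $\Psi$ thus has exactly one zero $\zeta'$ in $\Sigma$. It is simple, $|\zeta'-\zeta|\le r_0/2$, and

$$|\Psi(z)|\ge c\min\{1,|z-\zeta'|\}\quad\text{on }\Sigma.\tag{7}$$

Fix $\xi'\in(0,1)$. The three-lines theorem, applied on a sufficiently tall strip, gives $|F_v-F_{v'}|\le Ct^{1-\xi'}$ for $0\le\operatorname{Im}z\le\operatorname{Im}\zeta+1$.

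Let $r=r_0\tau/(2q)$, and take the union of the open discs of radius $r$ about the points $\zeta'+v_j$. Consider a component containing a center with $v_i\ge\max v-2K$. For $z$ in its closure, all $z-v_j$ and $z-v'_j$ lie in $\Sigma$. On its boundary, (7) gives $|F_v|\ge(cr)^q$.

Choose $t=c\tau^{q/(1-\xi')}$ with $c$ small. By Rouché's theorem, the component contains equally many points $\zeta'+v_j$ and $\zeta'+v'_j$. Its diameter is at most $\tau$. So whenever the $i$th largest entry of $v$ is at least $\max v-2K$, the $i$th largest entry of $v'$ is at most $\tau$ below it. This gives $S(v')\ge S(v)-\tau$ entrywise. Exchanging $v$ and $v'$ gives the other inequality, and a small $\xi'$ gives the stated sample size.

**Case $s<s_0$.** Now $w\asymp1/\rho$ and $w/\sigma\asymp1/s$. Write $E_j=e^{\rho v_j}$ and $E_*=\max_jE_j$. The $k$th cumulant of $e^{\rho Y}=\sum_jE_je^{s\varepsilon_j}$ is $c_k(s)\sum_jE_j^k$.

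Fisher's $k$-statistic from $k$ samples is unbiased for this cumulant and has standard deviation at most $C(sE_*)^k$. This is clear for $k=1$, and for $k\ge2$ the statistic is a homogeneous polynomial of degree $k$ in the differences of the samples. By (4), a median of means from $n$ samples estimates $\sum_jE_j^k$ within $tE_*^k$ for all $k\le q$, with probability at least $1-\delta$, where

$$t=Cs^{2-q}\sqrt{\ln(1/\delta)/n}.$$

As in the moment method of [13], Newton's identities turn these estimates into a monic polynomial. By Rouché's theorem, for small $t$ its roots match the $E_j$ within $Ct^{1/q}E_*$. So do their real parts.

The entries of $S(v)$ are $\rho^{-1}\ln\max\{E_j,E_*e^{-2K\rho w}\}$, and $\rho w\le s_0$. The plug-in error is therefore at most $Cwt^{1/q}$. Take $t=c(\tau/w)^q$. ∎

### 8.3. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Split $\mathcal X$ into $C\eta^{-d/\beta}$ closed cubes on which each $g_j$ is within $\eta/4$ of a polynomial $p_j$ of degree below $\beta$. Within each cube, the compact set $\{\max_jp_j\le-3\eta/4\}$ contains $\{\phi_g\le-\eta\}$ and is contained in $\{\phi_g\le-\eta/2\}$. For each $\theta$ in its projection, keep the lexicographically least $z$.

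By the Tarski–Seidenberg theorem, the resulting graph is semialgebraic with a description of bounded size and degree. Its dimension is at most $d_1$. Such a subset of the unit cube can be covered by $Ch^{-d_1}$ balls of radius $h$, where $C$ depends only on $d$ and on those bounds [14, Chapter 5]. Let $\Gamma$ be the union of the graphs. ∎

*Proof of Lemma 4.* Write each $x\in P$ as a convex combination $\sum_yt_y(x)\,y$ of the $n$ vertices, and put $t_0=\eta/(2nC_1)$. Group the points by the integers $\lfloor\log_{1+\gamma}(t_y(x)+t_0)\rfloor$. There are at most $C\ln^n(1/\eta)$ groups. Within a group,

$$L(x')\le(1+\gamma)\sum_y(t_y(x)+t_0)L(y)\le(1+\gamma)L(x)+\eta.\qquad∎$$

### 8.4. Proof of Theorem 1

The next lemma is an eluder-type bound [15] for unlabeled values. Its proof is a sequential version of the projective clustering recursion of Edwards and Varadarajan [16]; see also [17].

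**Lemma 5.** *There is a constant $A\ge1$ with the following property. Let $0<r<1/2$ and $x_1,\dots,x_T\in\mathcal X$. Suppose each $t$ has a nonempty set $\mathcal P_t$ of at most $q$ functions of norm at most $2B$ such that*

$$\min_{p\in\mathcal P_t}|p(x_t)|>Ar,\qquad \min_{p\in\mathcal P_t}|p(x_i)|\le r\quad\text{for all }i<t.$$

*Then $T\le Cr^{-d/\beta}\ln^C(1/r)$.*

*Proof.* Split $\mathcal X$ into $Cr^{-d/\beta}$ cubes on which each $p$ is within $r$ of a polynomial, and consider the points in one cube. Divided by $2r$, each polynomial is a linear functional of the normalized monomial vector $y\in\mathbb R^D$. Here $|y|\le1$, and the functional has norm at most $\Delta=C/r$. Take $A=2\cdot3^D+1$.

Call a sequence in the unit ball *$n$-separated* if each $y_t$ has $n$ functionals of norm at most $\Delta$ such that all exceed $3^D$ in modulus at $y_t$, and at each earlier point at least one has modulus at most $1$. Our sequence is $q$-separated. Let $T_n$ be the greatest length of an $n$-separated sequence, so that $T_0=1$. It suffices to prove

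$$T_n\le\big(2\lceil\log_2\Delta\rceil\,T_{n-1}\big)^D.\tag{8}$$

Let $L_t$ be the first functional of $y_t$. Say that a subsequence has *level $k$* if some $k$-dimensional subspace $W$, with orthogonal projection $\Pi_W$, satisfies $|L_t(\Pi_Wy_i)|\le3^k-1$ for all $i,t$ in the subsequence. The whole sequence has level $0$, and a subsequence of level $D$ is empty.

At level $k<D$, each point has $1/\Delta<\operatorname{dist}(y_t,W)\le1$. Split the points into $\lceil\log_2\Delta\rceil$ classes in which this distance varies by a factor of at most $2$. In each class, greedily select an $(n-1)$-separated subsequence. It has at most $T_{n-1}$ points.

If $t$ is not selected, its other $n-1$ functionals all exceed $1$ in modulus at some earlier selected point $y_e$. Hence $|L_t(y_e)|\le1$. Group the unselected indices by $e$, and put $y^\perp=y_e-\Pi_Wy_e$ and $W'=W+\mathbb Ry^\perp$. For $i,t$ in one group,

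$$|L_t(y^\perp)|\le3^k,\qquad \Pi_{W'}y_i=\Pi_Wy_i+\lambda_iy^\perp,\quad|\lambda_i|\le2.$$

So the group has level $k+1$. If $n_k$ is the greatest size at level $k$, then $n_k\le\lceil\log_2\Delta\rceil T_{n-1}(1+n_{k+1})$ and $n_D=0$. This proves (8). ∎

*Proof of Theorem 1.* Since $f\in\mathcal V$ throughout, both declarations are correct. Lemmas 3 and 4 bound the coarse queries in a round. Every return to Step 1 follows a fine query, so it remains to count fine queries.

Use the radii $r=\tau(6A)^i$ for $0\le i\le q^2$, and choose $\tau=c\eta$ so that all of them satisfy $4Ar\le\eta/8$. Say that $g$ *misses at $x$ with type $(j,\mu,r)$* if:

- $f_j(x)\ge\phi_f(x)-Kw$;
- at least $\mu$ entries of $f(x)$ are within $r$ of $f_j(x)$;
- fewer than $\mu$ entries of $g(x)$ are within $3Ar$ of $f_j(x)$.

We show that every fine query produces a miss and then bound the number of misses.

*Queries that end a round.* In Step 3, $\phi_f(x)>w-u$ and $\phi_g(x)\le2u$. In Step 4, $\phi_f(x)>-\eta/4-\tau$ and $\phi_g(x)\le-\eta/2$. In both cases $\phi_f(x)>\phi_g(x)+\eta/8$. So $g$ misses with type $(j,1,\tau)$, where $j$ attains $\phi_f(x)$.

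*The other queries.* These occur in Step 4 and satisfy $\phi_{g'}(x)>0$ and $\phi_{g'}(x)>\phi_f(x)+\eta/8$. We first show that the coarse data force

$$M(g'(x))\le M(f(x))+12u.\tag{9}$$

The point $x$ lies in some $P_Q$. Step 3 was passed, so for every $p\in\mathcal V$ the affine functions $L_j=(C_0+2)w-\bar p_j$ are nonnegative at the vertices of $P_Q$, and hence on $P_Q$.

Suppose $y,y'$ share a cell and $M(p(y))\ge-w$. Each $j$ with $p_j(y)\ge\phi_p(y)-Kw$ has $L_j(y)\le(2C_0+K+4)w$. Lemma 4 gives $L_j(y')\le L_j(y)+2u$, so $p_j(y')\ge p_j(y)-4u$. By parts 1 and 3 of Lemma 1,

$$M(p(y'))\ge M(p(y))-5u.\tag{10}$$

Let $x'$ be the queried point in the cell of $x$. Apply (10) to $g'$ from $x$ to $x'$. Both $f$ and $g'$ match the answer at $x'$, so $M(f(x'))\ge M(g'(x))-7u\ge-w$. Applying (10) to $f$ from $x'$ to $x$ proves (9).

Now suppose $g'$ does not miss at $x$. Write $v=f(x)$, $v'=g'(x)$, and $I=\{j:v_j\ge\max v-Kw\}$. Some radius $r$ has no difference $|v_j-v_k|$ in $(r,6Ar]$. Being within $r$ is then an equivalence relation on $I$, and representatives of distinct classes have disjoint $3Ar$-neighborhoods. Each neighborhood contains at least as many entries of $v'$ as its class has members.

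The entries of $v_I$ can therefore be matched to distinct entries of $v'$ within $4Ar\le\eta/8\le u$. The largest entry of $v'$ is not used, since it exceeds $\max v+\eta/8$. Lemma 1 gives

$$M(v')\ge M(v_I,\max v)-u\ge M(v_I)+19u\ge M(v)+18u.$$

This contradicts (9), so $g'$ misses at $x$.

*Counting.* Fix one of the two kinds of query and a type $(j,\mu,r)$. Let $x_1,x_2,\dots$ be the corresponding points, and let $g^t$ be the function that misses at $x_t$. It was chosen from $\mathcal V$ after all earlier queries of its kind. So for $i<t$, the vectors $S(g^t(x_i))$ and $S(f(x_i))$ agree within $2\tau$.

The entries of $f(x_i)$ within $r$ of $f_j(x_i)$ exceed the clipping level in $S$ by more than $4\tau$. Their counterparts in $S(g^t(x_i))$ are therefore unclipped. Hence at least $\mu$ entries of $g^t(x_i)$ are within $3r$ of $f_j(x_i)$.

At $x_t$, at least $q-\mu+1$ indices $k$ satisfy $|g^t_k(x_t)-f_j(x_t)|>3Ar$. This index set meets every set of $\mu$ indices. Lemma 5 thus applies, with radius $3r$, to the corresponding functions $g_k^t-f_j$. Summing over the boundedly many kinds and types proves the theorem. ∎

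### 8.5. Proof of Theorem 2

**Upper bound.** Let $m\le1$. Theorem 1 bounds the number of queries by some $n_0$ polynomial in $1/\eta$. Give each query failure probability $1/(4n_0)$, and stop after at most $n_0$ queries. Computing answers to half the tolerance and rounding them leaves countably many histories, so all choices are measurable.

For $\beta>2$ we have $h\asymp\sqrt w$. By Lemma 2, the number of simulations is at most

$$C\ln^C(1/\eta)\big[\eta^{-\kappa_1-2d/\beta}+\eta^{-\kappa_2-d/\beta-\xi}\big].\tag{11}$$

Let $m>1$. Then $w=o(\eta)$, so by part 2 of Lemma 1, $C\ln(1/\delta)$ simulations estimate $\phi_f(x)$ within $\tau$. Define $\mathcal V$ by these estimates. Take $u=\eta/16$, $h\asymp\eta^{1/\min\{\beta,2\}}$, and

$$P_Q=\{x\in Q:\bar g_j(x)\le-\eta/2+u\text{ for all }j\}.$$

After Step 1, query only the vertices of these polytopes. If every answer is at most $-3\eta/16$, then $\bar f_j\le-u$ on each $P_Q$. Hence $\phi_f\le0$ on $\Gamma$, and we declare the system flexible.

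Otherwise some vertex has $\phi_f>-\eta/4\ge\phi_g+\eta/8$, and we begin a new round. Group these vertices by the index $j$ attaining $\phi_f$. Lemma 5, applied to the functions $g_k-f_j$ with radius $2\tau$, gives the same bound on rounds as before. So (11) holds here too. Since $\beta$ can be arbitrarily large and $\xi$ arbitrarily small, the upper bound follows.

**Lower bound.** Let $H(v,v')=\frac12\int(\sqrt{p_v}-\sqrt{p_{v'}})^2$ be the squared Hellinger distance between the laws of (1) for constraint vectors $v$ and $v'$. It is at most their total variation distance. Call a quantity *negligible* if it is smaller than every power of $\eta$. We use the usual disjoint-perturbation argument [8, 9] in the following form.

**Lemma 6.** *Let $f^0,\dots,f^J\in\mathcal F$ satisfy $\chi(f^0)\le-\eta$ and $\chi(f^i)\ge\eta$ for $i\ge1$. Let $U_1,\dots,U_J\subset\mathcal X$ be disjoint. Suppose $H(f^0(x),f^i(x))$ is at most $H_0$ on $U_i$ and uniformly negligible elsewhere. If $J/H_0$ is at most polynomial in $1/\eta$, then $N\ge cJ/H_0$.*

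*Proof.* Consider a successful algorithm with $n$ simulations. Under $f^0$, some $U_i$ receives more than $8n/J$ of them with probability at most $1/8$. Stop and declare *not flexible* just before that happens. The error probabilities under $f^0$ and $f^i$ are now at most $3/8$ and $1/4$. The two transcript laws thus have total variation distance at least $3/8$, and squared Hellinger distance at least $9/128$.

By backward induction on the simulations, their Hellinger affinity is at least $1-8nH_0/J-n\delta_0$, with $\delta_0$ negligible. The claim follows. ∎

*Hidden constraints.* We may assume $m>0$. Let $e_0(x)$ be the multiple of $e^{-|x|^2/(2l^2)}$ whose minimum on $\mathcal X$ is $1$. Put $f^0_1=-\eta e_0$ and $f^0_j=-ce_0$ for $j\ge2$. Obtain $f^i$ by replacing the second constraint with

$$(\eta-c|\theta-\theta_i|^2)\,e_0.$$

By (2), these functions lie in $\mathcal F$ for small $c$ and $\eta$. They have the required margins.

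Let $\Lambda=\max\{w,\eta\}\ln^2(1/\eta)$ and $U_i=\{x:c|\theta-\theta_i|^2\le2\eta+\Lambda\}$. We can choose $J\asymp\Lambda^{-d_1/2}$ disjoint sets of this form. Outside $U_i$, the second constraint is at least $\Lambda$ below the first under both $f^0$ and $f^i$. For exact maxima, the observations there are identical.

For $\sigma>0$, let $\bar\varepsilon$ be the mean of the entries of $\varepsilon$, and condition on $\varepsilon-\bar\varepsilon\mathbf 1$. Both observations are then Gaussian with variance $\sigma^2/q$. If $\sigma(\varepsilon_2-\varepsilon_1)\le\Lambda/2$, their means differ by at most $\rho^{-1}e^{-\rho\Lambda/2}$. The total variation distance is therefore at most

$$e^{-\Lambda^2/(16\sigma^2)}+\sqrt q\,(\rho\sigma)^{-1}e^{-\rho\Lambda/2},$$

which is negligible. Lemma 6 with $H_0=1$ gives $N\ge\eta^{-\kappa_1+o(1)}$.

*Tied constraints.* We may assume $m<1$. We use moment matching, as in mixture estimation [13, 18]. Let

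$$\alpha_j(\psi)=c'\cos\big((\psi+2\pi j)/q\big)+c'',\qquad j=1,\dots,q,$$

with $c'>0$ and $c''$ chosen so that $\max\alpha(0)=1$ and $\max\alpha(\pi)=-1$. Summing over roots of unity shows that the power sums of $\alpha(\psi)$ of degree below $q$ do not depend on $\psi$. Neither does any symmetric polynomial of degree below $q$. Put

$$v_j(\psi)=\begin{cases}4\eta\,\alpha_j(\psi),&\rho\sigma\ge1,\\ \rho^{-1}\ln\big(1+4\rho\eta\,\alpha_j(\psi)\big),&\rho\sigma<1.\end{cases}$$

For small $\eta$, we have $\max v(0)\ge2\eta$ and $\max v(\pi)\le-2\eta$.

**Lemma 7.** *Uniformly in $\psi$, $H(v(\psi),v(\pi))\le C(\eta/w)^{2q}(\sigma/w)^{2q-4}$.*

*Proof.* We begin with a smoothness fact. Let $p$ be the density of $X+Z$, where $X$ is a fixed nondegenerate Gaussian independent of $Z$. Suppose $Z$ depends smoothly on parameters, with each derivative dominated by a variable having all moments.

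Each ratio $\partial^Ip/p$ is then a conditional expectation of a polynomial in $X$ and the derivatives of $Z$. So it has bounded moments under $p$. Since $\partial^I\sqrt p$ is $\sqrt p$ times a polynomial in these ratios, every parameter derivative of $\sqrt p$ is bounded in $L^2$.

Suppose $\rho\sigma\ge1$, and put $t=4\eta/\sigma$. The aggregate is symmetric, so by data processing it suffices to compare the uniformly permuted vectors $t\alpha(\psi)+\varepsilon$ and $t\alpha(\pi)+\varepsilon$. The density of such a vector is a smooth symmetric function of $t\alpha$, so its Taylor terms in $t$ of order below $q$ do not depend on $\psi$. The smoothness fact and Taylor's formula give $H\le Ct^{2q}$.

Suppose $s=\rho\sigma<1$. Put $t=4\rho\eta$ and $\lambda_j=(1+t\alpha_j)/\sum_k(1+t\alpha_k)$. An affine map that does not depend on $\psi$ takes $Y$ to

$$V=s^{-1}\ln\sum_j\lambda_je^{s\varepsilon_j}=\bar\varepsilon+Z,\qquad Z=s^{-1}\ln\sum_j\lambda_je^{s(\varepsilon_j-\bar\varepsilon)}.$$

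The variable $Z$ is independent of $\bar\varepsilon$ and extends smoothly to $s=0$. For small $t$ and $s\in[0,1]$, its derivatives in $(t,s)$ are bounded by polynomials in $|\varepsilon|$, so the smoothness fact applies. Let $D(t,s)$ be the difference of the square-root densities of $V$ for $\psi$ and $\pi$. Symmetry gives $\partial_t^kD(0,s)=0$ for $k<q$, as before.

Next consider $U=(e^{sV}-1)/s=\sum_j\lambda_j(e^{s\varepsilon_j}-1)/s$. Its mean does not depend on $\psi$, and its $k$th cumulant for $k\ge2$ is $s^{-k}c_k(s)\sum_j\lambda_j^k$. This does not depend on $\psi$ when $k<q$. By (4), it is $O(s^{q-2})$ when $k\ge q$. So each moment of $U$ changes by $O(s^{q-2})$ with $\psi$.

The same holds for $V=s^{-1}\ln(1+sU)$. Indeed, $|V|\le\max_j|\varepsilon_j|$, so Taylor's formula writes $V$ as a fixed polynomial in $(s,U)$ plus a remainder that is $O(s^{q-2})$ in every $L^r$ with $r<\infty$.

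For $k<q-2$, the $k$th $s$-derivative of the density difference at $s=0$ therefore has all moments zero. It has Gaussian tails, so it vanishes. Hence $\partial_s^kD(t,0)=0$ for $k<q-2$. Taylor's formula in $t$ and then in $s$ gives $\|D\|_2\le Ct^qs^{q-2}$, which proves the lemma. ∎

Nonzero constants do not lie in the squared exponential space, so we approximate them. Let $n=\lceil\ln(1/\eta)\rceil$ and

$$e_n(x)=\prod_{i=1}^d\Big[e^{-x_i^2/(2l^2)}\sum_{k\le n}\frac{(x_i^2/2l^2)^k}{k!}\Big].$$

By (2), $\|e_n\|_{\mathcal H}^2=\big(\sum_{k\le n}\binom{2k}{k}4^{-k}\big)^d\le(n+1)^d$. Also $\sup_{\mathcal X}|e_n-1|\le C^n/n!$, which is negligible.

Thus $f^0=v(\pi)e_n$ and $f^1=v(0)e_n$ lie in $\mathcal F$ and have the required margins. Since $a<\infty$, replacing $e_n$ by $1$ changes the observation laws negligibly. Lemma 7 and Lemma 6, with $J=1$ and $U_1=\mathcal X$, give $N\ge c\eta^{-\kappa_2}$. This completes the proof of Theorem 2. ∎

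For Corollary 1, note that when $m\le1$ the exponent is at least $\max\{md_1/2,\ 2q(1-m)\}$, with equality if $a=m$. The two terms agree at $m=4q/(4q+d_1)$. When $m>1$ the exponent is $d_1/2$.

### 8.6. Proof of Theorem 3

For $\nu>2$, the general upper bound is (11) with $\beta\uparrow\nu$. For $\nu\le2$, use instead the bound $h^{-d}\le C\eta^{-d/\beta}$ on the number of cubes in a round. The general lower bound uses the instances of Section 8.5, with $e_0$ and $e_n$ replaced by $1$. This is allowed because polynomials belong to the Matérn space on $\mathcal X$.

Now let $d_2=0$. Any return to Step 1 exhibits a point with $\phi_f>-\eta$, which implies $\chi(f)\ge\eta$. So one round suffices. It uses at most $Ch^{-d}$ cubes and $R$ fine queries. Letting $\beta\uparrow\nu$ gives the exponent

$$\max\Big\{\frac{d\min\{m,1\}}{\min\{\nu,2\}},\ \kappa_2+\frac d\nu\Big\}=\max\{\kappa_1,\ \kappa_2+d/\nu\}.$$

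For the matching lower bound, take a smooth function $\vartheta$ supported in the unit ball, with $\vartheta(0)=1$. Put

$$f^0=v(\pi),\qquad f^i(x)=v\big(\pi-\pi\,\vartheta((x-x_i)/r)\big),$$

where $v=4\eta\alpha$ if $m\ge1$. Every derivative of $v$ is $O(\eta)$. By Sobolev scaling, each component of $f^i$ has norm at most $C\eta r^{-\nu}$. We may therefore take $r=C\eta^{1/\nu}$ and choose $J\asymp\eta^{-d/\nu}$ disjoint balls $U_i$ of radius $r$ about the points $x_i$.

Outside $U_i$ we have $f^i=f^0$, while $\phi_{f^i}(x_i)\ge2\eta$. Apply Lemma 6, with $H_0$ from Lemma 7 if $m<1$ and with $H_0=1$ otherwise. This gives $N\ge c\eta^{-\kappa_2-d/\nu}$. ∎
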